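\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.85in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}\def\PP{\mathbb{P}}\def\QQ{\mathbb{Q}}\def\R{\mathbb{R}}
\def\SR{\mathrm{SR}}\def\KL{\mathrm{KL}}\def\tr{\operatorname{tr}}
\def\cF{\mathcal{F}}\def\cB{\mathcal{B}}\def\cH{\mathcal{H}}\def\cT{\mathcal{T}}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cJ{\mathcal{J}}\def\cN{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}
\title{\bf On the Best Attainable Sharpe Ratio of Multiperiod\\ Mean-Variance Portfolios in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With known parameters, the Sharpe ratio (SR) of the multiperiod mean-variance policy grows exponentially in the horizon $T$. We determine how much of this growth remains when the parameters are unknown and policies may keep learning as they trade. If only the mean is unknown, we give a variational formula for the best value of $\log(1+\SR^2)$ under every compactly supported prior. Its error is $O(\sqrt T)$, uniformly in the number of assets $p$ and the sample size $n$, and it has a worst-case counterpart. If the mean and the covariance are both unknown, we solve the problem exactly, both over all policies under an inverse-Wishart prior and over affine-equivariant policies with no prior. We then find the exact exponent of the optimal SR when $p$, $n$ and $T$ grow proportionally. Estimation risk does not wash out: if $\theta$ is the squared one-period SR, the long-run rate falls from $\log(1+\theta)$ to $\min\{\theta/2,\log(1+\theta)\}$.
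\end{abstract}

\section{Introduction}

Li and Ng (2000) extended the mean-variance (MV) model of Markowitz (1952) to $T$ periods. If returns have mean $\mu$ and covariance $\Sigma$, and $\theta=\mu^\top\Sigma^{-1}\mu$, their feedback policy achieves
\begin{equation}\label{oracle}
\log(1+\SR^2)=T\log(1+\theta).
\end{equation}
This exponential growth is the main argument for dynamic MV investing. It assumes that $\mu$ and $\Sigma$ are known.

Deng, Gao and Wang (2026), henceforth DGW, ask what estimation error does to this advantage when $p/n\to c$. They regulate the policy towards a reference and compute its limiting out-of-sample SR. Their analysis covers one family of policies, with estimates frozen at time zero. The horizon is fixed, and either $\mu$ or $\Sigma$ is known. The underlying questions therefore remain. What is the best SR that an investor can reach, which policy reaches it, and how does the answer depend jointly on dimension, sample size and horizon?

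We make three contributions. First, for known $\Sigma$ we find the replacement for \eqref{oracle}. Under any compactly supported prior on $\mu$, the optimum over all policies is
\[
\log(1+\SR^2)=\inf_{\QQ}\Big\{\KL(\QQ\|\PP)+\sum_{t=0}^{T-1}\E_{\QQ}\log\big(1+q_t^\top\Sigma^{-1}q_t\big)\Big\}+O(\sqrt T).
\]
Here $\PP$ is the joint law of $\mu$ and the returns, $\QQ$ is any other joint law, and $q_t$ is the posterior mean of $\mu$ under $\QQ$. The error bound involves neither $p$ nor $n$.

Second, we let both $\mu$ and $\Sigma$ be unknown. In two natural formulations the optimal policy is computed exactly from a scalar recursion. When $p/n\to c$ and $T/n\to\tau$, we obtain the limit of $n^{-1}\log(1+\SR^2)$ for every $\theta$ from a one-dimensional Hamilton--Jacobi equation. For $\theta\le1/6$, the limit for affine-equivariant policies is
\[
\min_{k}\ \int_0^{1+\tau}\frac{\big(\theta-k-\sqrt{c\dot k}\,\big)^2}{2(\theta-k)}\,ds+\int_1^{1+\tau}\log\Big(1+\big(1-\tfrac cs\big)k\Big)ds,
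\]
where $k$ runs over increasing paths starting at zero. For $c<1$ and $\theta\le 1/6$, no policy of any kind improves on this in the worst case by more than $\theta c^2$, whatever the horizon.

Third, we derive the long-horizon consequences. For $\theta<2.51$ the rate is $\theta/2$. A reference portfolio with guaranteed squared SR $\theta_0$ changes the rate permanently. With known $\Sigma$ and $\theta\le1$, it becomes $\log(1+\theta_0)+(\theta-\theta_0)/2$.

\subsection{Related Literature}

The single-period loss from estimation is studied by Kan and Zhou (2007), El Karoui (2010), Ao, Li and Zheng (2019) and Meng, Cao and Wang (2025). Pav (2014) and Da, Nagel and Xiu (2024) bound the SR of feasible static portfolios. Lai, Xing and Chen (2011) optimize the unconditional one-period mean and variance under a prior.

In continuous time with known covariance, the Bayesian MV problem is solved by Xiong and Zhou (2007) and De Franco, Nicolle and Pham (2019). B\"auerle and MacKay (2026) add ambiguity. That market is complete in the filtration of prices, whereas the discrete-time market is not, and in continuous time the covariance is observed exactly. In discrete time, Sikaria, Sen and Upadhye (2019) apply the Li--Ng method to Bayesian forecasts, and Bauder et al.\ (2017) treat exponential utility. We know of no earlier formula for the optimal multiperiod SR with unknown covariance, or for a horizon proportional to the dimension.

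Our starting point, the backward recursion for quadratic hedging, is classical (Schweizer, 1995; \v Cern\'y and Kallsen, 2007). We analyze it with the formula of Hopf (1965) and the convergence method of Barles and Souganidis (1991). Our use of martingales and convex duality resembles Mourrat's (2023) treatment of the Parisi formula. The state variable in Section~\ref{sii} is the $R^2$ of the regression in Britten-Jones (1999).

\subsection{Paper Organization and Notations}

Section~\ref{model} sets up the problem, Section~\ref{results} states the results, and Section~\ref{concl} concludes. All proofs are in the supplementary material. We write $\KL$ for relative entropy, $f^*$ for the convex conjugate, and $W_p(\nu,A)$ for the Wishart law with mean $\nu A$. The variable $\chi_d$ is the norm of a standard normal vector in $\R^d$, and $\|x\|_A^2=x^\top Ax$.

\section{Market Model and Multiperiod MV Portfolio}\label{model}

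As in DGW, the excess returns $P_t\in\R^p$, $t=-n,\dots,T-1$, are i.i.d.\ $\cN(\mu,\Sigma)$. The first $n$ form the history. Put $\cF_t=\sigma(P_j:j<t)$ and $S_t=\sum_{-n\le j<t}P_j$. A \emph{policy} is any sequence of $\cF_t$-measurable holdings $u_t\in\R^p$, $0\le t<T$. After absorbing the risk-free rate into $u_t$, the excess terminal wealth is $G_T$, where
\[
G_t=\sum_{j=0}^{t-1}u_j^\top P_j,\qquad \SR(u)=\frac{\E G_T}{\sqrt{\operatorname{Var}G_T}}.
\]
We set $\SR(u)=0$ if $G_T=0$ or $G_T\notin L^2$.

DGW report $\SR/\sqrt T$. Their theory conditions on the history, while their backtests average over it. We average over it, unless stated otherwise.

Since $\min_a\E(1-aG_T)^2=1/(1+\SR(u)^2)$, every class of policies that is closed under scaling satisfies
\begin{equation}\label{embed}
1+\sup_u\SR(u)^2=1/V,\qquad V=\inf_u\E(1-G_T)^2 .
\end{equation}
This is the Li--Ng embedding. The value $V$ is positive in all the problems below.

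\section{Best Attainable Out-of-Sample Performance}\label{results}

\subsection{Scenario (i): known $\Sigma$ and unknown $\mu$}\label{si}

Measure distances between means by $\|\cdot\|_{\Sigma^{-1}}$. Let $\Theta$ be a compact set within distance $R>0$ of some $\mu_0$, such as the mean implied by a reference portfolio. For a prior $\pi$ on $\Theta$, let $\PP_\pi$ be the joint law of $\mu$ and all the returns. For any other joint law $\QQ$, define
\[
J_\pi(\QQ)=\KL(\QQ\|\PP_\pi)+\sum_{t=0}^{T-1}\E_\QQ\log\Big(1+\big\|\E_\QQ[\mu\mid\cF_t]\big\|_{\Sigma^{-1}}^2\Big).
\]
Put $\Lambda(\pi)=\inf_\QQ J_\pi(\QQ)$, $\Lambda(\Theta)=\inf_\pi\Lambda(\pi)$ and $\eps_T=R\sqrt{2T}+R^2/2$.

\begin{theorem}\label{t1}
Let $p,T\ge1$ and $n\ge0$.

(a) Under $\PP_\pi$, $\ \big|\log(1+\sup_u\SR(u)^2)-\Lambda(\pi)\big|\le\eps_T$. A value of at least $\Lambda(\pi)-\eps_T$ is reached by
\[
u_t=(1-G_t)\,\frac{\Sigma^{-1}\tilde\mu_t}{1+\|\tilde\mu_t\|^2_{\Sigma^{-1}}},
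\]
where $\tilde\mu_t$ is a function of $(t,S_t)$ constructed in Section~\ref{pf1}.

(b) Suppose that any two points of $\Theta$ are joined in $\Theta$ by a path of length at most $\ell$. Let $\SR_\Theta=\sup_u\inf_{\mu\in\Theta}\SR_\mu(u)$. Then
\[
-\eps_T\le\log(1+\SR_\Theta^2)-\Lambda(\Theta)\le\eps_T+\log\big(2+(n+T)\ell^2\big).
\]
\end{theorem}

In words, nature selects a market $\QQ$ and pays its relative entropy. The investor then collects the premium \eqref{oracle} on the part of the mean that can be forecast in that market. The formula is not the Gibbs variational principle, because the forecast itself depends on $\QQ$. To condition on the history, apply the theorem with $n=0$ to the posterior, or to a confidence set.

\begin{corollary}\label{c1}
Let $\gamma(\Theta)=\inf_\pi\{\log(1+\|\E_\pi\mu\|_{\Sigma^{-1}}^2)+\frac12\E_\pi\|\mu-\E_\pi\mu\|_{\Sigma^{-1}}^2\}$. Then
\[
-R\sqrt{2p(n+T)}-R^2\le\Lambda(\Theta)-T\gamma(\Theta)\le nR^2/2 .
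\]
In particular, let $\Theta$ consist of all $\mu$ with $\mu^\top\Sigma^{-1}\mu=\theta$ under which a given portfolio has one-period SR at least $\sqrt{\theta_0}$, where $0\le\theta_0\le\theta$. If $p\ge2$ and $(n+p)/T\to0$, then
\[
T^{-1}\log(1+\SR_\Theta^2)\to\min\Big\{\log(1+\theta),\ \log(1+\theta_0)+\frac{\theta-\theta_0}2\Big\}.
\]
\end{corollary}

For small $\theta$, squared SR supplied by the reference counts in full, and squared SR that must be learned counts by half. This persists although $\mu$ is eventually estimated with vanishing error.

Continued learning is essential for any growth. The zero-reference policy in Corollary~1 of DGW has $G_T=\kappa\,(1-\prod_t(1-b^\top P_t))$, where $\kappa>0$ and $b$ depend only on the history. Its conditional mean is nonpositive when $b^\top\mu\le0$. By the Neyman--Pearson lemma, under one of the two means $\pm\mu$ this event has probability at least $\Pr(\cN(0,1)>\sqrt{n\theta})$. The same lower bound then holds for $\E(1-aG_T)^2$ for all $a>0$. The worst-case unconditional SR of that policy is therefore bounded in $T$.

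\subsection{Scenario (ii): unknown $\mu$ and unknown $\Sigma$}\label{sii}

Fix $\theta=\mu^\top\Sigma^{-1}\mu>0$. We consider two formulations, indexed by an integer $\nu$, and write $\SR_\nu$ for the optimal SR.

\begin{itemize}
\item[] \emph{No prior ($\nu=0$).} The pair $(\mu,\Sigma)$ is arbitrary. We optimize over affine-equivariant policies, meaning that replacing each $P_j$ by $AP_j$, with $A$ invertible, replaces $u_t$ by $A^{-\top}u_t$. The gains of such a policy do not depend on how the assets are packaged, and its SR depends on $(\mu,\Sigma)$ only through $\theta$.
\item[] \emph{Inverse-Wishart prior ($\nu\ge p$).} For a given $Q\succ0$, let $\Sigma^{-1}\sim W_p(\nu,(\nu Q)^{-1})$ and $\mu=\sqrt\theta\,\Sigma^{1/2}U$, with $U$ independent and uniform on the unit sphere. We optimize over all policies. Here $p$ may exceed $n$.
\end{itemize}
In both cases put
\[
N_t=\nu+n+t,\qquad M_t=\nu Q+\sum_{-n\le j<t}P_jP_j^\top,\qquad \rho_t=S_t^\top M_t^{-1}S_t/N_t\in[0,1].
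\]
Let $F_T(\rho)=\E\exp(\sqrt{\theta N_T\rho}\,\chi_{N_T}U_1)$. For $t<T$ define
\begin{equation}\label{rec}
F_t(\rho)=\min_{a\in\R}\E\big[(1-az_1)^2F_{t+1}(\rho')\big],\qquad
\rho'=\rho+\frac{1-\rho-D}{N_t+1},\qquad D=\frac{(1-\sqrt{N_t\rho}\,z_1)^2}{1+\|z\|^2}.
\end{equation}
Here $z$ is a standard normal vector in $\R^p$ divided by an independent $\chi_{N_t-p+1}$. Let $a_t(\rho)$ be the minimizer.

\begin{proposition}\label{p1}
If $n\ge1$ and $N_0\ge p+2$, then in both formulations
\[
\frac1{1+\SR_\nu^2}=e^{-(n+T)\theta/2}\,\E F_0(nb/N_0),\qquad b\sim\mathrm{Beta}\Big(\frac p2,\frac{N_0-p}2\Big).
\]
An optimal policy is $u_t=(1-G_t)\,a_t(\rho_t)\,M_t^{-1}S_t/\sqrt{N_t\rho_t}$.
\end{proposition}

The optimal direction is $(\hat\Sigma_t+\hat\mu_t\hat\mu_t^\top+\nu Q/(n+t))^{-1}\hat\mu_t$. This is the regularized direction of DGW, evaluated at the current sample moments, with a penalty that decays as data arrive.

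Now let $p/n\to c>0$, $T/n\to\tau>0$ and $\nu/n\to\beta$, with $c<1+\beta$. Put $s_0=1+\beta$, $s_1=s_0+\tau$ and $\eta(s)=1-c/s$. For $y\ge0$, let $\omega(y)\ge0$ solve $\omega^2/(1+\omega)=y$. Define
\begin{align*}
\phi(y)&=\max_{a>0}\Big\{a\sqrt y-\frac{a^2-1}2+\log a\Big\}=\frac{\omega(y)+\log(1+\omega(y))}2,\\
\psi(\rho)&=\max_{0\le k<\theta}\Big\{s_1\phi(\rho k)+\frac c2\log\Big(1-\frac k\theta\Big)\Big\},\\
I(b)&=\frac c2\log\frac{c}{s_0b}+\frac{s_0-c}2\log\frac{s_0-c}{s_0(1-b)},\\
H(s,\rho,\lambda)&=\frac12\Big[\lambda\Big(\frac cs-\rho\Big)-\log(1+\lambda\rho)+x\Big]-\log(1+x),\qquad x=\frac{\eta(s)\lambda^2\rho}{1+\lambda\rho}.
\end{align*}

\begin{theorem}\label{t2}
For every $\theta>0$, the equation
\begin{equation}\label{hj}
f_s+H(s,\rho,2f_\rho/s)=0\ \text{ on }[s_0,s_1)\times[0,1],\qquad f(s_1,\cdot)=\psi,
\end{equation}
has a unique viscosity solution $f$, in the sense defined in Section~\ref{pf2}. Moreover,
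\[
\frac1n\log(1+\SR_\nu^2)\ \longrightarrow\ \Lambda_\beta:=\frac{(1+\tau)\theta}2-\max_{0<b<1}\big\{f(s_0,b/s_0)-I(b)\big\}.
\]
\end{theorem}

The Hamiltonian is in general neither convex nor concave in $\lambda$. The exponent nevertheless has an explicit form over a wide range. Call $k:[s_0-1,s_1]\to[0,\theta)$ a \emph{path} if $k(s_0-1)=0$ and $k$ is $C^1$ with $\dot k>0$ on each of $[s_0-1,s_0]$ and $[s_0,s_1]$. Define
\[
\cJ(k)=\int_{s_0-1}^{s_1}\frac{\big(\theta-k-\sqrt{c\dot k}\,\big)^2}{2(\theta-k)}\,ds+\int_{s_0}^{s_1}\log\big(1+\eta(s)k(s)\big)\,ds .
\]

\begin{theorem}\label{t3}
We always have $\Lambda_\beta\le\inf_k\cJ(k)$. If $\theta\le1/6$, or if $\tau\theta(5+\theta)<2c$, then $\Lambda_\beta=\min_k\cJ(k)$.
\end{theorem}

With monthly rebalancing, $\theta\le1/6$ means an annualized SR of at most $1.41$. With weekly rebalancing the bound is $2.94$.

One can read $k(s)$ as the part of $\theta$ learned by time $s$. The first integral vanishes on the ordinary learning curve $k=\theta^2t/(c+\theta t)$, where $t=s-s_0+1$, and it prices departures from that curve. The second integral is the premium \eqref{oracle}. Ignorance of the covariance enters only through the factor $\eta$.

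\begin{corollary}\label{c2}
For every $\theta>0$,
\[
\lim_{\tau\to0}\frac{\Lambda_\beta}\tau=\log\Big(1+\eta(s_0)\frac{\theta^2}{\theta+c}\Big),\qquad
\lim_{\tau\to\infty}\frac{\Lambda_\beta}\tau=\min\Big\{\frac\theta2,\ \log(1+\theta)\Big\}.
\]
\end{corollary}

For $\beta=0$, the first limit contains the known single-period value $(1-c)\theta^2/(\theta+c)$; see Ao, Li and Zheng (2019). The two branches of the second limit cross at $\theta\approx2.51$.

Our last result drops both the prior and the equivariance. Let $\SR_{\rm wc}$ be the supremum over all policies of the infimum of the SR over all $(\mu,\Sigma)$ with $\mu^\top\Sigma^{-1}\mu=\theta$.

\begin{corollary}\label{c3}
If $c<1$, every limit point of $n^{-1}\log(1+\SR_{\rm wc}^2)$ lies in $[\Lambda_0,\Lambda_c]$. If also $\theta\le1/6$, then for every $\tau$,
\[
\Lambda_c\le\min\big\{\Lambda_0+\theta c^2,\ \Lambda_0/(1-c^2)\big\}.
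\]
\end{corollary}

In particular, the long-run rate in Corollary~\ref{c2} is also the worst-case rate over all policies.

\section{Conclusion}\label{concl}

The exponential premium of dynamic MV investing survives estimation error in both moments, for policies that keep learning. Its exponent is reduced, by about one half over long horizons at realistic Sharpe ratios. With known covariance, a reference portfolio of known quality recovers part of the loss at every horizon.

The results have limits. Returns are Gaussian, trading is unconstrained, and Scenario (ii) takes $\theta$ as given. Outside the range of Theorem~\ref{t3}, the exponent is characterized by \eqref{hj} and we do not claim that it equals $\inf\cJ$. With unknown covariance, the worst-case exponent over non-equivariant policies at finite $\tau$ is bracketed by Corollary~\ref{c3} but not determined.

\section*{References}
{\small\parindent0pt\parskip2pt
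Ao, M., Li, Y. and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. \emph{Rev. Financ. Stud.} 32, 2890--2919.

Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4, 271--283.

Bauder, D., Bodnar, T., Parolya, N. and Schmid, W. (2017). Bayesian inference of the multi-period optimal portfolio for an exponential utility. arXiv:1705.06533.

B\"auerle, N. and MacKay, A. (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. \emph{J. Finance} 54, 655--671.

\v Cern\'y, A. and Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. \emph{Ann. Probab.} 35, 1479--1531.

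Crandall, M. G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1--67.

Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER working paper.

De Franco, C., Nicolle, J. and Pham, H. (2019). Bayesian learning for the Markowitz portfolio selection problem. \emph{Int. J. Theor. Appl. Finance} 22. arXiv:1811.06893.

Deng, Y., Gao, J. and Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints. \emph{Ann. Statist.} 38, 3487--3566.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39, 42--47.

Hopf, E. (1965). Generalized solutions of non-linear equations of first order. \emph{J. Math. Mech.} 14, 951--973.

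Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{J. Financ. Quant. Anal.} 42, 621--656.

Lai, T. L., Xing, H. and Chen, Z. (2011). Mean-variance portfolio optimization when means and covariances are unknown. \emph{Ann. Appl. Stat.} 5, 798--823.

Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. \emph{Math. Finance} 10, 387--406.

Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7, 77--91.

Meng, X., Cao, Y. and Wang, W. (2025). Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization. \emph{J. Amer. Statist. Assoc.}

Mourrat, J.-C. (2023). Un-inverting the Parisi formula. arXiv:2308.10715.

Pav, S. E. (2014). Bounds on portfolio quality. arXiv:1409.5936.

Schweizer, M. (1995). Variance-optimal hedging in discrete time. \emph{Math. Oper. Res.} 20, 1--32.

Sikaria, S., Sen, R. and Upadhye, N. S. (2019). Bayesian filtering for multi-period mean-variance portfolio selection. arXiv:1911.07526.

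Xiong, J. and Zhou, X. Y. (2007). Mean-variance portfolio selection under partial information. \emph{SIAM J. Control Optim.} 46, 156--175.
\par}

\clearpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs for Section \ref{si}}

\subsection{An Important Lemma}

After a linear change of assets, $\Sigma=I$. Let $N=n+T$ and $K=\{q:\|q-\mu_0\|\le R\}$. The function $L(q)=\log(1+\|q\|^2)$ is $1$-Lipschitz. Let $\PP^0$ make the returns i.i.d.\ $\cN(0,I)$. Under $\PP_\pi$, the returns have density $e^{\Psi(S_T)}$ with respect to $\PP^0$, where
\[
\Psi(x)=\log\int e^{\mu^\top x-N\|\mu\|^2/2}\,\pi(d\mu).
\]
Let $\cC$ be the class of finite convex functions whose conjugate is $+\infty$ outside $K$. It contains $\Psi$. With $Z\sim\cN(0,I)$, define
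\begin{align*}
\cB f(x)&=\log\E e^{f(x+Z)},\\
\cT f(x)&=\log\min_{a\in\R^p}\E\big[(1-a^\top Z)^2e^{f(x+Z)}\big],\\
\cH g(x)&=\max_q\{q^\top x-g^*(q)-L(q)\}.
\end{align*}
These operators are monotone, and they commute with translations and with adding constants. Both $\cB$ and $\cH$ map $\cC$ into itself.

Put $f_t=\cT^{T-t}\Psi$. The operator $\cT$ changes an affine function only by a constant, and $\cT\le\cB$. Hence $f_t$ has at most linear growth and dominates an affine function with slope in $K$. Every policy satisfies
\[
\E^0\big[(1-G_{t+1})^2e^{f_{t+1}(S_{t+1})}\mid\cF_t\big]\ge(1-G_t)^2e^{f_t(S_t)},
\]
with equality when $u_t$ is $1-G_t$ times the minimizing $a$. The value in \eqref{embed} is therefore given by $\log V=\cB^nf_0(0)$.

Fix $\kappa=1+\sqrt{2T}/R$ and $\delta=1/(\kappa-1)$, so that $T\delta+\kappa R^2/2=\eps_T$.

\begin{lemma}\label{l1}
If $f\in\cC$ has a $(1/\kappa)$-Lipschitz gradient, then
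\[
\cH\cB f-\delta/2\le\cT f\le\cH\cB f+\delta.
\]
The upper bound is achieved by $a=q/(1+\|q\|^2)$, where $q=\nabla\cB f(x)$.
\end{lemma}

\begin{proof}
Let $g=\cB f$. Up to a constant, $g(x)+\|x\|^2/2=\log\int e^{x^\top y+f(y)-\|y\|^2/2}dy$. So under the law tilted by $e^{f(x+Z)}$, the vector $Z$ has mean $q=\nabla g(x)$ and covariance $C=I+\nabla^2g(x)$.

Convexity of $g$ gives $C\succeq I$. By Brascamp and Lieb (1976), a density $e^{-W}$ with $W$ $\alpha$-strongly convex has covariance at most $I/\alpha$. Taking $\alpha=1-1/\kappa$ gives $C\preceq(1+\delta)I$. The tilted mean of $(1-a^\top Z)^2$ is $(1-a^\top q)^2+a^\top Ca$. Hence
\[
g(x)-L(q)\le\cT f(x)\le g(x)-L(q)+\delta,
\]
and the stated $a$ achieves the right side.

Since $\nabla^2g\preceq\delta I$, we have $q'^\top x-g^*(q')\le g(x)-\|q'-q\|^2/(2\delta)$ for all $q'$, with equality at $q'=q$. As $L$ is $1$-Lipschitz, it follows that $g(x)-L(q)\le\cH g(x)\le g(x)-L(q)+\delta/2$. Combining the two pairs of bounds proves the lemma.
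\end{proof}

\subsection{Proof of Theorem \ref{t1}}\label{pf1}

Define $U_T=\Psi$, $g_t=\cB U_{t+1}$ and $U_t=\cH g_t$. Put $\Lambda'=-\cB^nU_0(0)$.

\emph{Step 1: a policy with $\log\E(1-G_T)^2\le-\Lambda'+\eps_T$.} Let
\[
\tilde U_t=\Big(U_t^*+\frac\kappa2\|\cdot-\mu_0\|^2\Big)^*=\inf_y\Big\{U_t(\cdot-y)+\mu_0^\top y+\frac{\|y\|^2}{2\kappa}\Big\}.
\]
This function lies in $\cC$, has a $(1/\kappa)$-Lipschitz gradient, and satisfies $U_t-\kappa R^2/2\le\tilde U_t\le U_t$. For each $y$, the function $\tilde U_{t+1}$ lies below a translate of $U_{t+1}$ plus a constant. Applying $\cH\cB$ and then minimizing over $y$ gives $\cH\cB\tilde U_{t+1}\le\tilde U_t$.

Take $\tilde\mu_t=\nabla\cB\tilde U_{t+1}(S_t)$ in the stated policy. Lemma~\ref{l1} gives
\[
\E^0\big[(1-G_{t+1})^2e^{\tilde U_{t+1}(S_{t+1})}\mid\cF_t\big]\le(1-G_t)^2e^{\tilde U_t(S_t)+\delta}.
\]
Iterating, and using $\Psi\le\tilde U_T+\kappa R^2/2$ and $\tilde U_0\le U_0$, proves the claim.

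\emph{Step 2: $\Lambda(\pi)\le\Lambda'$.} We construct $\QQ$ with $J_\pi(\QQ)=\Lambda'$. Give the history the density $e^{U_0(S_0)+\Lambda'}$ with respect to $\PP^0$, and put $x_0=S_0$. Given $x_t$, let $q_t$ be a measurably chosen maximizer in $\cH g_t(x_t)$, and put $y_t=x_t-\nabla L(q_t)$. The first-order condition is $y_t\in\partial g_t^*(q_t)$. Therefore
\begin{equation}\label{foc}
q_t=\nabla g_t(y_t),\qquad U_t(x_t)-g_t(y_t)=q_t^\top\nabla L(q_t)-L(q_t).
\end{equation}
Draw $P_t$ with density $e^{U_{t+1}(y_t+\cdot)-g_t(y_t)}$ with respect to $\cN(0,I)$, and put $x_{t+1}=y_t+P_t$. Finally, draw $\mu$ with density $e^{\mu^\top x_T-N\|\mu\|^2/2-\Psi(x_T)}$ with respect to $\pi$. Put $q_T=\nabla\Psi(x_T)=\E_\QQ[\mu\mid\cF_T]$.

Each $q_{t+1}$ is a subgradient of $U_{t+1}$ at $x_{t+1}$. Since $x_{t+1}$ has a density, $q_{t+1}$ is almost surely the gradient. Thus $\E_\QQ[q_{t+1}\mid\cF_t]=\nabla g_t(y_t)=q_t$, and so $q_t=\E_\QQ[\mu\mid\cF_t]$. Using \eqref{foc} and $x_T-S_T=-\sum_t\nabla L(q_t)$, we obtain
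\[
\log\frac{d\QQ}{d\PP_\pi}=\Lambda'-\sum_{t=0}^{T-1}L(q_t)+\sum_{t=0}^{T-1}(q_t-\mu)^\top\nabla L(q_t).
\]
The last sum has mean zero under $\QQ$, so $J_\pi(\QQ)=\Lambda'$.

\emph{Step 3: $-\log V\le J_\pi(\QQ)+\eps_T$ for every $\QQ$.} Assume $\KL(\QQ\|\PP_\pi)<\infty$, so that the returns are square integrable under $\QQ$. All expectations in this step are under $\QQ$. Put $q_t=\E[\mu\mid\cF_t]\in K$. Let $D_t$ be the relative entropy of the conditional law of $P_t$ given $\cF_t$, with respect to $\cN(0,I)$.

Let $\Gamma_t$ equal $f_t^*$ on $K$ and $+\infty$ elsewhere. It is a proper closed convex function, and $\Gamma_t^*\le f_t$. Condition on $\cF_t$ and put
\[
\varphi=\Big(\Gamma_{t+1}+\frac\kappa2\|\cdot-q_t\|^2\Big)^*.
\]
Then $\varphi\le f_{t+1}$, and Lemma~\ref{l1} applies to $\varphi$. So $f_t\ge\cT\varphi\ge\cH\cB\varphi-\delta/2$, which implies
\[
\Gamma_t(q_t)\le(\cB\varphi)^*(q_t)+L(q_t)+\delta/2 .
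\]
The Gibbs variational inequality and the definition of $\varphi$ give, for every $x$,
\begin{align*}
\cB\varphi(x)&\ge\E[\varphi(x+P_t)\mid\cF_t]-D_t\\
&\ge q_t^\top x+\E\Big[q_{t+1}^\top P_t-\Gamma_{t+1}(q_{t+1})-\frac\kappa2\|q_{t+1}-q_t\|^2\,\Big|\,\cF_t\Big]-D_t.
\end{align*}
This bounds $(\cB\varphi)^*(q_t)$. Since $\E[q_{t+1}^\top P_t]=\E[\mu^\top P_t]$, we get
\[
\E\Gamma_t(q_t)\le\E\Big[\Gamma_{t+1}(q_{t+1})+L(q_t)+D_t-\mu^\top P_t+\frac\kappa2\|q_{t+1}-q_t\|^2\Big]+\frac\delta2 .
\]
At the two ends, the Gibbs inequality yields
\begin{align*}
\Gamma_T(q_T)&\le\KL\big(\QQ(\mu\in\cdot\mid\cF_T)\,\|\,\pi\big)+\tfrac N2\E[\|\mu\|^2\mid\cF_T],\\
-\log V&\le\sum_{t=-n}^{-1}\E D_t-\E f_0(S_0)\le\sum_{t=-n}^{-1}\E[D_t-\mu^\top P_t]+\E\Gamma_0(q_0).
\end{align*}
Add these inequalities. By the chain rule, the entropy terms sum to $\KL(\QQ\|\pi\otimes\PP^0)$. Together with $-\E[\mu^\top S_T-N\|\mu\|^2/2]$, they give $\KL(\QQ\|\PP_\pi)$. Martingale increments are orthogonal, so $\sum_t\E\|q_{t+1}-q_t\|^2\le R^2$. This proves the claim, and Steps 1--3 prove part (a).

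\emph{Step 4: the lower bound in (b).} Consider the convex class of policies with at most polynomial growth in the returns. It contains the policy of Step 1. On this class, $\E_\pi(1-G_T)^2$ is convex in $u$, and it is affine and weakly continuous in $\pi$. The priors on $\Theta$ form a compact convex set. The minimax theorem of Fan (1953) then gives
\[
\inf_u\max_{\mu\in\Theta}\E_\mu(1-G_T)^2=\max_\pi\inf_u\E_\pi(1-G_T)^2\le e^{-\Lambda(\Theta)+\eps_T}.
\]
If $\E_\mu(1-G_T)^2\le v<1$, then $\SR_\mu>0$ and $1+\SR_\mu^2\ge1/v$. The lower bound follows.

\emph{Step 5: the upper bound in (b).} Suppose that a policy has SR at least $\sigma>0$ along a path of Gaussian parameters $\vartheta$. Let $m(\vartheta)=\E_\vartheta G_T>0$. The Cauchy--Schwarz inequality gives
\[
|m(\vartheta')-m(\vartheta)|\le\sqrt{\chi^2(\PP_{\vartheta'}\|\PP_\vartheta)}\;m(\vartheta)/\sigma.
\]
Subdividing the path, we find that its endpoints satisfy
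\begin{equation}\label{chain}
|\log m(\vartheta_1)-\log m(\vartheta_0)|\le d/\sigma,
\end{equation}
where $d$ is the length of the path in the Fisher metric of the $n+T$ returns.

In the present setting $d\le\sqrt N\ell$. If $\inf_\Theta\SR_\mu(u)=\sigma>0$, scale $u$ so that $\sup_\Theta m=1$. Then $0\le1-m\le\sqrt N\ell/\sigma$, and the variance is at most $1/\sigma^2$. So $\E_\mu(1-G_T)^2\le(1+N\ell^2)/\sigma^2$ on $\Theta$. By part (a), this bound is at least $e^{-\Lambda(\pi)-\eps_T}$ for every $\pi$. The upper bound follows. \qed

\subsection{Proof of Corollary \ref{c1}}

Let $\QQ$ draw $\mu$ from $\pi$, and draw the returns i.i.d.\ from $\cN(\E_\pi\mu,I)$, independently of $\mu$. Then $J_\pi(\QQ)=\frac N2\E_\pi\|\mu-\E_\pi\mu\|^2+TL(\E_\pi\mu)$. This gives the upper bound.

For the lower bound, take any $\QQ$ of finite entropy. Let $K_t$ be the expected relative entropy of the conditional law of $P_t$ given $\cF_t$, with respect to $\cN(q_t,I)$. Then $\E D_t=K_t+\E[q_t^\top P_t-\|q_t\|^2/2]$. Dropping the entropy of $\mu$ given $\cF_T$ from the chain rule, we get
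\[
\KL(\QQ\|\PP_\pi)\ge\sum_{t=-n}^{T-1}\Big(K_t+\tfrac12\E\|\mu-q_t\|^2-\E\big[(q_{t+1}-q_t)^\top(P_t-q_t)\big]\Big).
\]
Since $\E e^{\|Z\|^2/4}=2^{p/2}$, the Gibbs inequality gives $\E\|P_t-q_t\|^2/4\le K_t+p/2$. For $0<\eps\le1$, the cross term is therefore at most $K_t+\eps p/2+\E\|q_{t+1}-q_t\|^2/\eps$. Hence
\[
J_\pi(\QQ)\ge\sum_{t=0}^{T-1}\E\big[L(q_t)+\tfrac12\|\mu-q_t\|^2\big]-\frac{\eps Np}2-\frac{R^2}\eps .
\]
Conditioning on $\cF_t$ shows that each summand is at least $\gamma(\Theta)$. Now take $\eps=\min\{1,R\sqrt{2/(Np)}\}$.

In the special case, $\Theta$ is a spherical cap, so we may take $R=\sqrt\theta$ and $\ell=7\sqrt\theta$. The number $y=\|\E_\pi\mu\|^2$ lies in $[\theta_0,\theta]$ and attains both ends. The objective $\log(1+y)+(\theta-y)/2$ is concave in $y$, so its minimum is at an end. Theorem~\ref{t1}(b) completes the proof. \qed

\section{Proofs for Section \ref{sii}}

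\subsection{Proof of Proposition \ref{p1}}

Suppose first that $\nu\ge p$. Let $\PP^0$ keep the prior on $\Sigma$ and set $\mu=0$. By conjugacy, $\Sigma^{-1}$ given $\cF_t$ has law $W_p(N_t,M_t^{-1})$ under $\PP^0$. This has two consequences. Given $\cF_t$, the vector $M_t^{-1/2}P_t$ has the spherical law of $z$ in \eqref{rec}. Given $\cF_T$, we have $S_T^\top\Sigma^{-1}S_T\sim N_T\rho_T\chi^2_{N_T}$. The density of the returns with respect to $\PP^0$ is therefore
\[
\E^0\big[e^{\sqrt\theta\,U^\top\Sigma^{-1/2}S_T-(n+T)\theta/2}\mid\cF_T\big]=e^{-(n+T)\theta/2}F_T(\rho_T).
\]

Rotate so that $M_t^{-1/2}S_t$ points along the first axis. The Sherman--Morrison formula gives $N_{t+1}\rho_{t+1}=N_t\rho_t+1-D$, which is the transition in \eqref{rec}. It maps $[0,1]$ into itself, because $0\le D\le1+N_t\rho$. It is unchanged when $(z_2,\dots,z_p)$ changes sign, so holdings along those coordinates only add a nonnegative term to the loss. Backward induction now gives the stated policy and $V=e^{-(n+T)\theta/2}\E^0F_0(\rho_0)$.

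It remains to find the law of $\rho_0$. The matrix $\Sigma^{-1/2}\nu Q\Sigma^{-1/2}$ has the eigenvalues of a $W_p(\nu,I)$ matrix, and the whitened history is independent of it and rotation invariant. We may therefore replace the matrix by the sum of outer products of $\nu$ further standard normal vectors. Then $N_0\rho_0$ is the squared length of the projection of a vector of squared length $n$ onto a uniformly random $p$-dimensional subspace of $\R^{N_0}$. This is the stated Beta law.

Now let $\nu=0$. By equivariance we may take $\Sigma=I$ and draw $\mu$ uniformly from the sphere of radius $\sqrt\theta$. Write the $n\times p$ matrix of historical returns as $EA$, where $E$ has orthonormal columns and is a measurable function of the column space. Equivariant policies correspond exactly to arbitrary policies applied to the normalized returns $A^{-\top}P_t$, $t\ge-n$.

When $\mu=0$, the polar decomposition gives $A=OW^{1/2}$. Here $E$, $O$ and $W$ are independent, $O$ is Haar orthogonal, and $W\sim W_p(n,I)$. So the precision matrix $AA^\top$ of the future normalized returns has law $W_p(n,I)$ and is independent of the normalized history $E$. For these data $M_0=I$ and $N_0=n$, so the conjugacy statement holds again. Also $\|S_T\|^2$ is the quadratic form of $AA^\top$ at the normalized sum. The preceding argument therefore applies unchanged, and the resulting policy is equivariant. \qed

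\subsection{Proof of Theorem \ref{t2}}\label{pf2}

Let $\cD=[s_0,s_1]\times[0,1]$. A \emph{test function} is a $\varphi\in C^1(\cD)$ with $\varphi_\rho>-s_0/10$. Write $\mathcal L\varphi=\varphi_s+H(s,\rho,2\varphi_\rho/s)$.

A bounded upper semicontinuous function $u$ is a \emph{subsolution} if $u(s_1,\cdot)\le\psi$ and, for every test function $\varphi$, we have $\mathcal L\varphi\ge0$ at each global maximum point of $u-\varphi$ with $s<s_1$. A \emph{supersolution} is bounded and lower semicontinuous, and satisfies the reverse inequalities, with minima in place of maxima. A \emph{solution} is both.

A $C^1$ function that is nondecreasing in $\rho$ and satisfies the inequalities pointwise is a subsolution or supersolution in this sense. Only the boundary needs checking. There it suffices that $H(s,0,\lambda)=c\lambda/(2s)$ increases in $\lambda$, and that for $\lambda>-1/5$,
\[
\partial_\lambda H(s,1,\lambda)=-\frac{\eta}{(1+\lambda)^2}\Big[\frac12+\frac{\lambda(2+\lambda)}{1+x}\Big]-\frac1{2(1+\lambda)}<0 .
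\]

\begin{lemma}\label{l2}
If $u$ is a subsolution and $v$ is a supersolution, then $u(s,\rho)\le v(s,\rho')$ whenever $\rho\le\rho'$.
\end{lemma}

\begin{proof}
For $\alpha\ge0$ and $y>0$,
\[
H(s,y^2,\alpha/y)=\frac12\Big[\frac{c\alpha}{sy}-\alpha y-\log(1+\alpha y)\Big]+\frac x2-\log(1+x),\qquad x=\frac{\eta\alpha^2}{1+\alpha y}.
\]
The bracket is nonincreasing in $y$, and $-\alpha x\le\partial_yx\le0$. Hence
\begin{equation}\label{oneside}
\partial_y\big[H(s,y^2,\alpha/y)\big]\le\alpha .
\end{equation}

Suppose that the lemma fails. Then for some $\xi>0$, the maximum of $u(s,\rho)-v(s,\rho')-\xi(s_1-s)$ over $s$ and $\rho\le\rho'$ is positive. Since $\psi$ is nondecreasing, all maximizers have $s<s_1$. With $y=\sqrt\rho$ and $y'=\sqrt{\rho'}$, maximize
\[
u(s,\rho)-v(s',\rho')-\xi(s_1-s)-\frac{((y-y')^+)^4}{\eps}-\frac{(s-s')^2}{\eps'}
\]
over $\cD^2$. Let $\eps'\to0$ and then $\eps\to0$. By the standard penalization lemma (Crandall, Ishii and Lions, 1992, Proposition 3.7), both penalties tend to zero and the maximizers approach those of the unpenalized problem. In particular, $s,s'<s_1$ eventually.

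As a function of $\rho$, the first penalty is $C^1$ and nondecreasing. As a function of $\rho'$, it can be singular at $0$. If $y'>0$ at the maximizer, replace $\sqrt{\rho'}$ by a nondecreasing $C^1$ minorant that agrees with it near the maximizer. If $y'=0<y$, replace it by the minorant $\kappa\rho'/(1+\kappa^2\rho')$. Letting $\kappa\to\infty$ then contradicts the supersolution inequality, since $H(s',0,\lambda)\to\infty$. If $y\le y'$, both test functions have zero slope in $\rho$. Since $H(\cdot,\cdot,0)=0$, the two inequalities give $\xi\le0$, which is also impossible.

Thus $y>y'>0$. Put $\varpi=4(y-y')^3/\eps$. Subtracting the two inequalities and using \eqref{oneside},
\begin{align*}
\xi&\le H\Big(s,y^2,\frac{\varpi}{sy}\Big)-H\Big(s',y'^2,\frac{\varpi}{s'y'}\Big)\\
&\le H\Big(s,y^2,\frac{\varpi}{sy}\Big)-H\Big(s',y^2,\frac{\varpi}{s'y}\Big)+\frac{4(y-y')^4}{s_0\eps}.
\end{align*}
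As $\varpi/y\le4/\eps$, the difference of the two $H$ terms vanishes when $\eps'\to0$. The last term vanishes when $\eps\to0$. This is a contradiction.
\end{proof}

Put $\sigma_t=s_0+\tau t/T$ and $f^n(\sigma_t,\rho)=n^{-1}\log F_t(\rho)$. Each $F_t$ is continuous. Let
\[
\cT_tg(\rho)=\log\min_a\E[(1-az_1)^2e^{g(\rho')}].
\]
This operator is monotone, commutes with adding constants, and maps $0$ to $0$.

\emph{Stability.} By Laplace's method for the explicit densities of $\chi_{N_T}/\sqrt{N_T}$ and $U_1$, with $k=\theta U_1^2$, we have $f^n(s_1,\cdot)\to\psi$. These functions are nondecreasing and $\psi$ is continuous, so the convergence is uniform. By monotonicity of $\cT_t$, the $f^n$ are uniformly bounded on their grids.

\emph{Consistency.} Let $\varphi$ be a test function, and let $(\sigma_t,\rho_n)\to(s,\rho)$. We claim that
\begin{equation}\label{cons}
\cT_t\big(n\varphi(\sigma_{t+1},\cdot)\big)(\rho_n)-n\varphi(\sigma_t,\rho_n)\to\mathcal L\varphi(s,\rho).
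\end{equation}
We have $1+\|z\|^2\to1/\eta$ in probability, and $\sqrt{\eta N_t}\,z_1$ converges in law to a standard normal variable $Z$. With $\lambda=2\varphi_\rho/s$, it follows that jointly in law
\[
W_n:=e^{n\varphi(\sigma_{t+1},\rho')-n\varphi(\sigma_t,\rho_n)}\to W:=\exp\Big(\varphi_s+\frac\lambda2\big[1-\rho-(\sqrt\eta-\sqrt\rho\,Z)^2\big]\Big).
\]
The slope condition gives $W_n\le Ce^{D/9}$ for large $n$. Also $D\le2+2N_tB$, where $B=z_1^2/(1+\|z\|^2)\sim\mathrm{Beta}(1/2,N_t/2)$. The moments of $N_tB$ are at most those of $Z^2$, so $W_n$ is bounded in $L^2$. Since $N_tz_1^2$ is bounded in $L^4$, the expectations $\E[(\sqrt{N_t}z_1)^jW_n]$ converge for $j=0,1,2$.

Under the tilt $W$, the variable $Z$ is normal with mean $\lambda\sqrt{\eta\rho}/(1+\lambda\rho)$ and variance $1/(1+\lambda\rho)$. Its squared SR is $x$. So the minimum over $a$ converges to $\E W/(1+x)$. Finally,
\[
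\log\E W=\varphi_s+\frac12\Big[\lambda(1-\rho)-\frac{\lambda\eta}{1+\lambda\rho}-\log(1+\lambda\rho)\Big],\qquad\frac{\lambda\eta}{1+\lambda\rho}=\lambda\eta-x .
\]
This proves \eqref{cons}.

\emph{Convergence.} Let $\overline f$ and $\underline f$ be the upper and lower limits of $f^n$ along convergent sequences of grid points. Take a nondecreasing $C^1$ function $\tilde\psi$ within $\eps$ of $\psi$. By \eqref{cons} and compactness, $|\cT_t(n\tilde\psi)-n\tilde\psi|\le C_\eps$ for large $n$. Therefore
\[
|f^n(\sigma_t,\cdot)-\tilde\psi|\le2\eps+C_\eps(T-t)/n
\]
for large $n$. Thus $\overline f=\underline f=\psi$ at $s=s_1$.

Suppose that $\overline f-\varphi$ has a global maximum at a point with $s<s_1$. Adding a small multiple of the squared distance to that point makes the maximum strict and keeps $\varphi$ a test function. Along a subsequence, global maximizers $(\sigma_t,\rho_n)$ of $f^n-\varphi$ converge to the point. By monotonicity, the left side of \eqref{cons} is nonnegative at these maximizers. Hence $\overline f$ is a subsolution. In the same way, $\underline f$ is a supersolution.

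Lemma~\ref{l2} gives $\overline f=\underline f=:f$, and it also gives uniqueness. So $f$ is continuous and $f^n\to f$ uniformly. The Beta variable in Proposition~\ref{p1} has rate function $I$ at speed $n$, and Laplace's method completes the proof. \qed

\subsection{Proof of Theorem \ref{t3}}

\emph{Step 1: subsolutions.} For a path $k$, define on $\cD$
\[
\Phi^k(s,\rho)=s\phi(\rho k(s))+\int_s^{s_1}\Big[\sqrt{c\dot k}+\frac k2-\log(1+\eta k)\Big]+\frac c2\log\Big(1-\frac{k(s_1)}\theta\Big).
\]
Clearly $\Phi^k(s_1,\cdot)\le\psi$. For $\rho>0$, put $\omega=\omega(\rho k)$ and $v=s\omega/k$. Since $y\phi'(y)=\omega(y)/2$, the slope of $\Phi^k$ corresponds to $\lambda=\omega/\rho=k+s/v$. This gives $x=\eta k$ and
\[
H=\frac k2+\frac c{2v}-\phi(\rho k)-\log(1+\eta k),\qquad\partial_s[s\phi(\rho k)]=\phi(\rho k)+\frac{v\dot k}2 .
\]
Therefore
\begin{equation}\label{sub}
\mathcal L\Phi^k=\frac{v\dot k}2+\frac c{2v}-\sqrt{c\dot k}\ge0,
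\end{equation}
with equality exactly when $\dot k=c/v^2$. At $\rho=0$ the slope of $\Phi^k$ is $+\infty$, so no test function touches it from above there. Thus $\Phi^k$ is a subsolution, and $\Phi^k\le f$.

\emph{Step 2: the history.} Let $k_0=k(s_0)$. Insert the variational form of $\phi$, and change variables from $(a,b)$ to $r^2=s_0a^2b$ and $r'=s_0a^2(1-b)$. The maximum over $r'$ is at $r'=s_0-c$. This leaves
\begin{align*}
\max_b\{s_0\phi(bk_0/s_0)-I(b)\}&=\max_{r>0}\Big\{\sqrt{k_0}\,r-\frac{r^2-c}2+\frac c2\log\frac{r^2}c\Big\}\\
&=\frac{k_0v_0}2+\frac c2\log\frac{v_0}{v_0-1},
\end{align*}
where $v_0>1$ solves $k_0v_0(v_0-1)=c$.

On $[s_0-1,s_0]$, put $v(s)=v_0+s-s_0$. Then $\sqrt{c\dot k}+k/2\le\frac12\frac d{ds}(vk)+c/(2v)$. Equality holds for $\dot k=c/v^2$, which leads from $0$ to $k_0$. So the displayed value is also the maximum of $\int_{s_0-1}^{s_0}(\sqrt{c\dot k}+k/2)$ over paths with $k(s_0)=k_0$. Expanding the square in $\cJ$ now shows that
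\begin{equation}\label{hist}
\frac{(1+\tau)\theta}2-\max_b\{\Phi^k(s_0,b/s_0)-I(b)\}=\min\{\cJ(\tilde k):\tilde k=k\text{ on }[s_0,s_1]\}.
\end{equation}
With Step 1, this gives $\Lambda_\beta\le\inf\cJ$.

\emph{Step 3: estimates on the characteristics.} For $\zeta\in[0,\theta)$, solve
\[
\dot k=\frac c{v^2},\qquad\dot v=1-2a,\qquad a=\frac\eta{1+\eta k},\qquad k(s_1)=\zeta,\qquad v(s_1)=\frac c{\theta-\zeta},
\]
backward in time, as long as $k\ge0$ and $s\ge s_0$. The quantity $c/v+k$ has derivative $2ac/v^2>0$ and terminal value $\theta$. So $v\ge c/\theta$, and the solution does not break down.

We claim that under either hypothesis there is $m\ge2+\omega(\theta)$ such that
\begin{equation}\label{key}
\int_s^{s_1}(1-2a+2ma^2k)<c/\theta
\end{equation}
along every solution.

If $\tau\theta(5+\theta)<2c$, take $m=3+\theta$ and use $a^2k\le1/4$. If $\theta\le1/6$, take $m=5/2$. With $y=\eta k\le\eta/6$ and $h=1-\eta=c/s$, the integrand is
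\[
1-\frac{\eta(2-3y)}{(1+y)^2}\le\frac{36-60\eta+19\eta^2}{(6+\eta)^2}=\frac{19h^2+22h-5}{(6+\eta)^2}\le\frac{44h^2}{36}.
\]
Its integral is less than $2c^2/s_0<2c<c/\theta$. This proves \eqref{key}.

The derivatives in $\zeta$ satisfy $\dot k_\zeta=-2cv_\zeta/v^3$ and $\dot v_\zeta=2a^2k_\zeta$. At $s_1$ we have $k_\zeta=1$ and $v_\zeta>0$. Put $Y=-kv_\zeta/k_\zeta$. We show that
\begin{equation}\label{ric}
k_\zeta>0\quad\text{and}\quad Y<v/m
\end{equation}
along the whole solution. Both inequalities hold at $s_1$, where $Y\le0$. While they hold,
\[
-\dot Y=2a^2k+\frac{cv_\zeta}{v^2k_\zeta}\Big(1-\frac{2Y}v\Big),
\]
and the last term is negative whenever $Y>0$. Hence $Y(s)\le2\int_s^{s_1}a^2k$. Also $v(s)\ge c/\theta+\int_s^{s_1}(2a-1)$. By \eqref{key}, $v-mY$ cannot reach zero.

Suppose that $k_\zeta$ reaches zero first. At that time $v_\zeta\ne0$, since the linearized solution is nontrivial, and $\dot k_\zeta\ge0$ forces $v_\zeta<0$. Then $Y/v\to\infty$ if $k>0$ there, and $Y/v\to1/2$ by l'H\^opital's rule if $k=0$. Both contradict $Y/v<1/m<1/2$. This proves \eqref{ric}.

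\emph{Step 4: a classical solution.} Fix $s$. As $\zeta\to\theta$, we have $v\ge c/(\theta-\zeta)-\tau\to\infty$ and $k\to\theta$. Since $k_\zeta>0$, the values of $\zeta$ whose solution reaches time $s$ form an interval $[\zeta_s,\theta)$, with $k(s,\zeta_s)=0$. Define
\[
\varrho(s,\zeta)=\frac{kv^2}{s(s+kv)}.
\]
Then $\omega(\varrho k)=kv/s$, and $\varrho$ runs from $0$ to $\infty$ on that interval. Moreover,
\[
\varrho_\zeta=\frac{v^2k_\zeta}{(s+kv)^2}\Big[1-\Big(2+\frac{kv}s\Big)\frac Yv\Big].
\]
Where $\varrho\le1$, we have $kv/s\le\omega(\theta)\le m-2$, so $\varrho_\zeta>0$ by \eqref{ric}. Every level $\rho\in[0,1]$ is therefore attained exactly once, at a point $\zeta(s,\rho)$. By the implicit function theorem, $\zeta$ is $C^1$ on $\cD$.

Put $\tilde f(s,\rho)=\Phi^{k(\cdot,\zeta)}(s,\rho)$ with $\zeta=\zeta(s,\rho)$. This uses $k$ only on $[s,s_1]$. For $\rho>0$, integration by parts and the differential equations give
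\begin{align*}
\partial_\zeta\Phi^{k(\cdot,\zeta)}(s,\rho)&=\frac{s\,\omega(\rho k)}{2k}k_\zeta(s)+\int_s^{s_1}\Big[\frac v2\dot k_\zeta+\Big(\frac12-a\Big)k_\zeta\Big]-\frac{v(s_1)}2\\
&=\frac{k_\zeta(s)}2\Big(\frac{s\,\omega(\rho k)}k-v\Big).
\end{align*}
This vanishes exactly when $\zeta=\zeta(s,\rho)$. So $\tilde f$ has the same gradient as $\Phi^k$ at that point, and \eqref{sub} gives $\mathcal L\tilde f=0$. The slope $\lambda=k+s/v>0$ extends continuously to $\rho=0$, so $\tilde f\in C^1(\cD)$.

At $s=s_1$ and $\rho>0$, the maximum defining $\psi(\rho)$ is interior, and $\zeta(s_1,\rho)$ is the only critical point. Hence $\tilde f(s_1,\cdot)=\psi$, and $f=\tilde f$ by Lemma~\ref{l2}.

Finally, let $b\in(0,1)$ attain the maximum in Theorem~\ref{t2}. Let $k$ be the characteristic through $(s_0,b/s_0)$, so that $f(s_0,b/s_0)=\Phi^k(s_0,b/s_0)$. By \eqref{hist}, $\Lambda_\beta\ge\cJ(\tilde k)$ for some path $\tilde k$. \qed

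\subsection{Proof of Corollary \ref{c2}}

\emph{Short horizons.} For small $\tau$ we have $\Lambda_\beta=\min\cJ$. The ordinary learning curve has $k(s_0)=\theta^2/(\theta+c)$. It gives the upper bound and shows that $\min\cJ=O(\tau)$.

For a minimizing path, put $v=c/(\theta-k)$ and $d=v(s_0)-c/\theta$. The first integrand of $\cJ$ equals $c(1-\sqrt{\dot v})^2/(2v)$. If $d<1$, its integral over $[s_0-1,s_0]$ is at least $c(1-\sqrt d)^2/(2+2c/\theta)$. Hence $\liminf d\ge1$, which means $\liminf k(s_0)\ge\theta^2/(\theta+c)$. The lower bound follows from $\cJ\ge\tau\log(1+\eta(s_0)k(s_0))$.

\emph{Long horizons.} Paths that are nearly constant at $k_0\in(0,\theta)$ after time $s_0$ give
\[
\limsup\Lambda_\beta/\tau\le(\theta-k_0)/2+\log(1+k_0).
\]
Letting $k_0$ tend to $0$ or to $\theta$ proves the upper bound.

For the lower bound, let $h=\max\{0,\theta/2-\log(1+\theta)\}$, $\eps=1/\tau\le1$ and $\bar\lambda=\theta+\sqrt{\theta/\eps}$. Define
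\[
\Phi(s,\rho)=s\phi\big(\theta(\rho+\eps)\big)+(s_1-s)h+\bar\lambda\int_s^{s_1}\Big(\eps+\frac c{2s'}\Big)ds'.
\]
Then $\Phi(s_1,\cdot)\ge\psi$. Its slope corresponds to $\lambda=\omega(\theta(\rho+\eps))/(\rho+\eps)$, and $\lambda\le\bar\lambda$ because $\omega(y)\le y+\sqrt y$.

We have $x\le\lambda^2(\rho+\eps)/(1+\lambda(\rho+\eps))=\theta$, so $x/2-\log(1+x)\le h$ by convexity. Also $\phi(\theta(\rho+\eps))-\frac12[\lambda\rho+\log(1+\lambda\rho)]\le\lambda\eps$. Together these give $\mathcal L\Phi\le0$. By Lemma~\ref{l2},
\[
f(s_0,\cdot)\le\Phi(s_0,\cdot)\le\tau h+O(\sqrt\tau\log\tau).
\]
Since $I\ge0$, we conclude that $\Lambda_\beta\ge\tau(\theta/2-h)-o(\tau)$. \qed

\subsection{Proof of Corollary \ref{c3}}

The lower bound is achieved by the policy of Proposition~\ref{p1} with $\nu=0$.

For the upper bound, suppose that a policy has SR at least $\sigma>0$ at every admissible $(\mu,\Sigma)$. Scale it so that $m=\E G_T$ equals $1$ at a fixed pair $(\mu_1,I)$. Put $A=\tr\Sigma+\tr\Sigma^{-1}$, so that $\|\log\Sigma\|\le\log A$.

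Join $(\mu_1,I)$ to $(\Sigma^{-1/2}\mu,I)$ along the sphere. Then follow $(\Sigma^{(t-1)/2}\mu,\Sigma^t)$ for $0\le t\le1$. The value of $\theta$ is constant along this path, and its Fisher length is at most
\[
\sqrt{n+T}\,\big(4\sqrt\theta+\sqrt{\theta/4+p/2}\,\log A\big)\le Cn\log A.
\]
Suppose that $\eps:=Cn/\sigma\le1/2$. Then \eqref{chain} gives $|1-m|\le A^\eps-1\le2\eps\sqrt A$, and the variance is at most $A/\sigma^2$. Hence $\E(1-G_T)^2\le(4C^2n^2+1)A/\sigma^2$.

Average this bound over the prior with $\nu=p+2$ and $\nu Q=I$, for which $\E A=p(p+3)$ and $\beta=c$. By \eqref{embed}, $\sigma^2\le C'n^4(1+\SR_\nu^2)$. This also holds trivially when $\eps>1/2$. Theorem~\ref{t2} now gives the upper bound $\Lambda_c$.

Finally, let $\theta\le1/6$. Take a minimizing path for $\beta=0$, and shift it in time to obtain a path for $\beta=c$. The only change in $\cJ$ is that, for $s\ge1$, the factor $\eta_0=1-c/s$ becomes $\eta_c=s/(s+c)$. We have $\eta_c-\eta_0\le c^2/s^2$ and $\eta_c\le\eta_0/(1-c^2)$. Both stated bounds follow from Theorem~\ref{t3} and the concavity of the logarithm. \qed

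\end{document}
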